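# The Percentile Curves of Finite Limiting Average Stochastic Games

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Definitions

The controller of a limiting average Markov Decision Process (MDP) may care more about the chance of meeting a target than about the expected reward. Filar, Krass and Ross [9], [10] studied $\alpha_k$, the largest probability with which the long-run average reward can be made at least $k$. We call $k\mapsto\alpha_k$ the *percentile curve*. They showed that in a finite MDP it is a step function with at most one jump per strongly communicating class, and that in a communicating MDP it takes only the values 0 and 1. The theory has since been extended to several rewards and several constraints (see [14]).

In this paper we determine how much of this classification survives when the controller faces an opponent. The model is the finite zero-sum stochastic game with real data, simultaneous moves and observed actions. It will be seen that its percentile curves are **exactly the nonincreasing, left-continuous, semialgebraic functions that equal 1 for small $k$ and 0 for large $k$** (Theorems 3 and 5). For games with one nonabsorbing state the answer is again exact: the inverse curve must in addition be piecewise rational, and three states then suffice (Theorem 4). Thus discreteness fails, and the number of states no longer bounds the number of jumps.

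The existence of a value for each fixed $k$ follows from Martin [11]. The closest work we know on this criterion is by Chatterjee and Ibsen-Jensen [7], who study when a mean-payoff target can be met almost surely or with positive probability. Related realization theorems concern expected payoffs. Oliu-Barton and Vigeral [13] and Asadi and Chatterjee [2] realize algebraic numbers as values of absorbing games. Ashkenazi-Golan, Solan and Zseleva [3] realize every continuous piecewise rational function as the value of a matrix game whose entries are polynomials in a parameter. Our parameter does not appear in the data, so one fixed game must produce the entire curve.

The restriction on the curves is obtained by adapting the methods of Bewley and Kohlberg [4] and of Mertens and Neyman [12]. Our main contribution is the converse. It uses variants of the Big Match [5], [8] in which the opponent's actions are the vertices of a polytope of linear functionals. This use of functionals goes back to Sherali and Adams [16], and the link between polytopes and nonnegative factorizations to Yannakakis [17].

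A *game* $\Gamma$ has a finite state space $S$, an initial state $s_1$, and finite action sets $A(s)$ and $B(s)$. In state $s$ the controller and the opponent simultaneously choose $a\in A(s)$ and $b\in B(s)$. The controller earns $r(s,a,b)$, and the next state is $t$ with probability $p_{sabt}$. Their policies $u$ and $v$ may be randomized and may depend on all past states and actions. Let $X_n$ and $r_n$ be the state and reward at time $n$, and put

$$R:=\liminf_{N\to\infty}\frac1N\sum_{n=1}^N r_n,\qquad \bar R:=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N r_n .$$

The percentile curve of $\Gamma$ is

$$f(k)=\alpha_k:=\sup_u\inf_v P_{uv}(R\ge k\mid X_1=s_1). \tag{1.1}$$

A *sink* is a state that has one action pair and is never left. A game is *absorbing* if every state other than $s_1$ is a sink. The *dual* of a game is obtained by exchanging the players and negating the rewards.

## 2. Problems Relating to Percentile Curves

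A set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities. A function is semialgebraic if its graph is. We call $f:\mathbb R\to[0,1]$ *admissible* if it is nonincreasing, left-continuous and semialgebraic, and equals 1 for all small $k$ and 0 for all large $k$. Its *target function* is

$$k_\alpha:=\max\{k: f(k)\ge\alpha\},\qquad \alpha\in(0,1].$$

This function is bounded and nonincreasing, and

$$f(k)=\inf\{\alpha\in(0,1]:k_\alpha<k\}. \tag{2.1}$$

Here and below, the infimum of an empty set of percentiles is 1. Let $\mathcal F$ be the class of percentile curves of games.

**Problem 1.** Which properties do all members of $\mathcal F$ share?

**Problem 2.** Which functions are percentile curves of absorbing games?

**Problem 3.** Given an admissible $f$, is there a game whose percentile curve is $f$?

**Remark 1** A sink with reward $c$ has the curve $1\{k\le c\}$. Lotteries over sinks therefore give all admissible step functions, and by [9] MDP's give nothing else.

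## 3. Preliminaries

We collect the standard facts that will be needed. A function $h$ is *algebraic* if $P(\tau,h(\tau))\equiv0$ for some nonzero polynomial $P$.

**Theorem 1** *(see [6]).*

*(i) A set defined by a first-order formula over the ordered field $\mathbb R$ is semialgebraic.*

*(ii) The domain of a semialgebraic function of one variable splits into finitely many points and open intervals, on each of which the function is continuous and either constant or strictly monotone.*

*(iii) If $h$ is bounded and semialgebraic on $(0,\eta_0)$, then $h(\tau^N)=F(\tau)$ for small $\tau>0$, where $N$ is a positive integer and $F$ is algebraic and analytic at 0.*

*(iv) If $(0,z)$ lies in the closure of a semialgebraic set $E\subset(0,\infty)\times\mathbb R^d$, then there is a semialgebraic map $\lambda\mapsto z_\lambda$, defined for small $\lambda>0$, with $(\lambda,z_\lambda)\in E$ and $z_\lambda\to z$ as $\lambda\downarrow0$.*

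**Theorem 2** *(Shapley and Snow [15]). Every matrix game has a square submatrix whose cofactors have a nonzero sum, and whose determinant divided by that sum is the value of the game.*

## 4. Basic Results

We first solve Problem 1. For $\lambda>0$, $k\in\mathbb R$ and $w\in[0,1]^S$, define

$$V_{\lambda,k}w(s):=\operatorname{val}\Big[\lambda\big(r(s,a,b)-k\big)+\sum_t p_{sabt}\,w(t)\Big]_{a,b},$$

where val denotes the value of a matrix game. Call $(\lambda,k,w)$ a *subsolution* if $V_{\lambda,k}w(s)\ge w(s)$ whenever $w(s)>0$. The next proof uses the counter of Mertens and Neyman [12], with a drift that tends to zero.

**Lemma 1** *If $(0,k,w)$ is a limit of subsolutions, then $\alpha_k\ge w(s_1)$.*

*Proof*: By Theorem 1 there are subsolutions $(\lambda,k(\lambda),w_\lambda)$ converging to $(0,k,w)$ as $\lambda\downarrow0$, with $\|dw_\lambda/d\lambda\|=O(\lambda^{\gamma-1})$ for some $\gamma\in(0,1]$. We use the maximum norm. For large $x$ put

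$$\lambda(x):=x^{-1-\gamma},\qquad W_x:=w_{\lambda(x)},\qquad \Phi(x):=x^{-\gamma}/\gamma .$$

Then $\Phi'(x)=-\lambda(x)$ and $\|dW_x/dx\|=O(x^{-1-\gamma-\gamma^2})=o(\lambda(x))$. Let $C:=1+\max|r-k|$. It follows that

$$e(x):=|k(\lambda(x))-k|+\max_{|h|\le C}\frac{\|W_{x+h}-W_x\|}{\lambda(x)}+\max_{|h|\le C}\frac{|\Phi(x)-\Phi(x+h)-\lambda(x)h|}{\lambda(x)}$$

tends to 0 as $x\to\infty$. Put $\delta(x):=e(x)+1/x$.

Given $\varepsilon>0$, choose $x_1$ so large that, for all $x\ge x_1$, we have $\delta(x)\le1$, $\Phi(x)\le\varepsilon$, $\|W_x-w\|\le\varepsilon$, and $W_x(s)>0$ whenever $w(s)>0$. Define

$$x_{n+1}:=\max\{x_1,\;x_n+r_n-k+\delta(x_n)\},\qquad \lambda_n:=\lambda(x_n).$$

At time $n$ the controller plays optimally in the matrix game defining $V_{\lambda_n,k(\lambda_n)}W_{x_n}(X_n)$. Fix any policy of the opponent. Let $T$ be the first time at which $w(X_n)=0$, and let $E_n$ denote expectation given the history up to $X_n$. On $\{n<T\}$ the subsolution property gives

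$$E_n\big[W_{x_n}(X_{n+1})-W_{x_n}(X_n)+\lambda_n(r_n-k(\lambda_n))\big]\ge0. \tag{4.1}$$

Put $Z_n:=W_{x_n}(X_n)-\Phi(x_n)$. We have $|x_{n+1}-x_n|\le C$ and $\Phi(x_{n+1})\le\Phi(x_n+r_n-k+\delta(x_n))$. Together with (4.1) and the definition of $e$, these yield

$$E_n[Z_{n+1}-Z_n]\ge\lambda_n\big(\delta(x_n)-e(x_n)\big)=\lambda_n/x_n\quad\text{on }\{n<T\}. \tag{4.2}$$

Thus $Z_{n\wedge T}$ is a bounded submartingale. Since $Z_1\ge w(s_1)-2\varepsilon$ and $Z_{n\wedge T}\le1\{T>n\}+\varepsilon$, we obtain $P(T=\infty)\ge w(s_1)-3\varepsilon$.

By (4.2), $\sum_{n<T}\lambda_n/x_n$ has finite expectation. Hence $x_n\to\infty$ almost surely on $\{T=\infty\}$. On such a path $\delta(x_n)\to0$, and $r_n-k=x_{n+1}-x_n-\delta(x_n)$ for all large $n$. Summing over $n$ gives $R\ge k$.

□

The map $w\mapsto\min\{1,\max\{0,V_{\lambda,k}w\}\}$ is monotone on $[0,1]^S$. By the Knaster–Tarski theorem it has a greatest fixed point $w_{\lambda,k}$, and this fixed point is nonincreasing in $k$.

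**Theorem 3** *The percentile curve of every game is admissible, and*

$$\alpha_k=\lim_{k'\uparrow k}\ \lim_{\lambda\downarrow0}\ w_{\lambda,k'}(s_1). \tag{4.3}$$

*Further, for every $k$ and $\varepsilon>0$ the opponent has a policy $v$ such that $P_{uv}(\bar R\ge k)\le\alpha_k+\varepsilon$ for all $u$.*

*Proof*: By Theorem 1, $w_{\lambda,k}$ is semialgebraic in $(\lambda,k)$, and $w_k:=\lim_{\lambda\downarrow0}w_{\lambda,k}$ exists and is semialgebraic. It is also nonincreasing. Let $w_{k-}$ be its left limit. Each $(\lambda,k',w_{\lambda,k'})$ is a subsolution, so Lemma 1 gives $\alpha_k\ge w_{k-}(s_1)$.

The fixed point equation also shows that $(\lambda,-k',1-w_{\lambda,k'})$ is a subsolution of the dual game. By Lemma 1 the opponent can ensure

$$P(\bar R\le k')\ge1-w_{k'}(s_1)-\varepsilon/2 .$$

Taking $k'<k$ close to $k$ proves (4.3) and the last assertion. The right side of (4.3) is nonincreasing, left-continuous and semialgebraic. Finally, $\alpha_k=1$ for $k\le\min r$, and $\alpha_k=0$ for $k>\max r$.

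□

For admissible $f$, put $f^*(k):=1-f((-k)+)$, where $+$ denotes the right limit. Then $f^*$ is admissible and $f^{**}=f$.

**Corollary 1** *The class $\mathcal F$ is closed under finite maxima, minima and convex combinations, under increasing affine changes of the variable $k$, and under $f\mapsto f^*$.*

*Proof*: For the first three operations, add an initial state at which the controller, the opponent or chance selects one of the given games. For the fourth, transform the rewards.

Let $g$ be the curve of the dual of a game with curve $f$. The guarantees of the two players in Theorem 3 give $1-f(k)\le g(-k)\le1-f(k+)$. So $g$ and $f^*$ agree outside a finite set. Both are left-continuous, so they are equal.

□

We now describe the building block of our constructions. Let $Y$ be a nonempty polytope and $\ell$ an affine function on $Y$. A *test* is a triple $(\varphi,\psi,g)$, where $g\in\mathcal F$ and $\varphi,\psi$ are affine functions with $0\le\varphi\le\psi$ on $Y$.

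**Lemma 2** *For any finite family of tests $(\varphi_i,\psi_i,g_i)$, the function*

$$f(k):=\inf\big\{w\in[0,1]:\ \exists\,y\in Y\text{ with }\ell(y)<k\text{ and }g_i(k)\varphi_i(y)\le w\,\psi_i(y)\ \forall i\big\} \tag{4.4}$$

*belongs to $\mathcal F$. If all the $g_i$ equal the curve of one sink, then $f$ is the curve of an absorbing game with three states.*

*Proof*: Rescale each pair $(\varphi_i,\psi_i)$ so that $\psi_i\le1$, and let $\Gamma_i$ be a game with curve $g_i$. At a new initial state $s_1$ the opponent chooses a vertex $y$ of $Y$, and the reward is $\ell(y)$. The controller either waits, which leaves the state unchanged, or chooses a test $i$. Under test $i$ the process

- enters $\Gamma_i$ with probability $\varphi_i(y)$,
- enters a *losing sink* with probability $\psi_i(y)-\varphi_i(y)$,
- stays at $s_1$ otherwise.

The reward $c$ of the losing sink is the least of all the other rewards. When the $\Gamma_i$ are all the same sink, there are three states. For $k\le c$ we have $\alpha_k=f(k)=1$, so fix $k>c$.

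Suppose that $(w,y)$ satisfies the conditions in (4.4). Let the opponent choose independent, identically distributed vertices with mean $y$ at $s_1$, and use the policy of Theorem 3 in each $\Gamma_i$. On the event that $s_1$ is never left, $R=\ell(y)<k$ almost surely. Each use of test $i$ leaves $s_1$ with probability $\psi_i(y)$. It leaves $s_1$ and goes on to meet the target with probability at most

$$(g_i(k)+\varepsilon)\varphi_i(y)\le(w+\varepsilon)\psi_i(y).$$

Summing over time gives $P(R\ge k)\le w+\varepsilon$. Hence $\alpha_k\le f(k)$.

Now let $0<w<f(k)$, so that the system in (4.4) has no solution $y$. Farkas' lemma, applied to the weights of the vertices, gives $\mu_i\ge0$ such that

$$\ell(y)-k+\sum_i\mu_i\big(g_i(k)\varphi_i(y)-w\psi_i(y)\big)\ge0\quad\text{for every vertex }y. \tag{4.5}$$

Form an auxiliary game in which entering $\Gamma_i$ is replaced by entering a sink of reward $k$ with probability $g_i(k)$, and the losing sink otherwise. Assign the numbers $w,1,0$ to $s_1$, the new sink and the losing sink. For all small $\lambda$ this is a subsolution at level $k$: choose test $i$ with probability $\lambda\mu_i$, wait otherwise, and use (4.5).

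By Lemma 1 the controller can ensure percentile $w-\varepsilon$ in the auxiliary game. Using that policy at $s_1$, and an $\varepsilon$-optimal policy in each $\Gamma_i$, ensures $w-2\varepsilon$ in the original game. Hence $\alpha_k\ge f(k)$.

□

**Example** Let W and L be sinks with rewards 1 and 0, and let $s_1$ be as follows.

| | column 1 | column 2 | column 3 |
|---|---|---|---|
| reward | 1 | 1 | 0 |
| wait | stay | stay | stay |
| test 1 | L | W | W |
| test 2 | stay | L | W |

Let $y_1$ be the total weight of columns 2 and 3, and $y_2$ the weight of column 3. For $0\le k\le1$ the conditions in (4.4) read $1-y_2<k$, $y_1\le w$ and $y_2\le wy_1$. Hence $\alpha_k=\sqrt{1-k}$.

## 5. Realization of Percentile Curves

We shall solve Problem 2 first, and then use its solution for Problem 3. In both cases a curved relation must be enforced exactly by finitely many linear tests. The next lemma makes this possible.

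Let $\mathcal A$ be the ring of finite sums of products $a(\sigma)b(\tau)$, where $a$ and $b$ are real analytic at 0. A function $D$ *splits* on a compact interval $J$ if

$$D(\sigma,\tau)=\sum_i p_i(\sigma)q_i(\tau),\qquad \sigma,\tau\in J,$$

for finitely many continuous **nonnegative** functions $p_i,q_i$. We write $h[\sigma,\tau]:=(h(\sigma)-h(\tau))/(\sigma-\tau)$, extended to the diagonal by continuity.

**Lemma 3** *Suppose that $D\in\mathcal A$ has lowest-order homogeneous part $\sum_{i=0}^d c_i\sigma^i\tau^{d-i}$, with every $c_i>0$. Then $D$ splits on $[0,\delta]$ for some $\delta>0$.*

*Proof*: Expand each factor occurring in $D$ to order $d$, with analytic remainder. Then $D$ is its lowest-order part plus finitely many terms $\sigma^i\tau^ja(\sigma)b(\tau)$ with $i+j>d$. Taking a monomial of degree $d$ out of each such term gives

$$D=\sum_{i=0}^d\sigma^i\tau^{d-i}\Big(c_i+\sum_j a_{ij}(\sigma)b_{ij}(\tau)\Big),\qquad a_{ij}(0)b_{ij}(0)=0 .$$

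Let $\bar a$ denote the maximum of $|a|$ on $[0,\delta]$. For small $\delta$ we have $\sum_j\bar a_{ij}\bar b_{ij}<c_i$ for every $i$. Each bracket then splits, because

$$\bar a\bar b+a(\sigma)b(\tau)=\tfrac12(\bar a+a(\sigma))(\bar b+b(\tau))+\tfrac12(\bar a-a(\sigma))(\bar b-b(\tau)).$$

□

Let $Q$ be a finite set of continuous functions on $J$, with $1\in Q$. Denote by $Y(Q)$ the set of linear functionals $L$ on the span of $Q$ such that

$$\min_J q\le L(q)\le\max_J q\quad\text{for all }q\in Q .$$

This is a polytope. It contains evaluation at each point of $J$, and all its members satisfy $L(1)=1$.

Call a function on $(0,1]$ *piecewise rational* if, after finitely many points are removed, it agrees with a rational function on each remaining interval.

**Theorem 4** *A function $f$ is the percentile curve of an absorbing game if and only if it is admissible and its target function is piecewise rational. In that case it is the curve of an absorbing game with three states.*

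*Proof*: *Necessity.* By Theorems 1 and 3, we can cut $\mathbb R$ at finitely many points, including the sink rewards, so that on each remaining interval $f$ is either constant, or continuous and strictly decreasing. For each $\alpha$, either $k_\alpha$ is a cut point, or it lies in an interval $I$ of the second kind and $f(k_\alpha)=\alpha$.

Fix such an $I$. For $k\in I$, the vector $w_{\lambda,k}$ equals 1 at the sinks with reward above $I$, and 0 at the other sinks. Its value at $s_1$ tends to $f(k)\in(0,1)$ as $\lambda\downarrow0$. Let $M$ be the matrix of probabilities of leaving $s_1$, and $M^+$ the matrix of probabilities of entering a sink with reward above $I$. For small $\lambda$ the fixed point equation at $s_1$ becomes

$$k=\kappa(\lambda,w_{\lambda,k}(s_1)),\qquad \kappa(\lambda,\alpha):=\operatorname{val}\big[r(s_1,\cdot,\cdot)+(M^+-\alpha M)/\lambda\big].$$

Let $k'<k_\alpha<k''$ lie in $I$. For small $\lambda$ we have $w_{\lambda,k'}(s_1)>\alpha>w_{\lambda,k''}(s_1)$. Since $\kappa$ is nonincreasing in $\alpha$, this gives $k'\le\kappa(\lambda,\alpha)\le k''$. Hence

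$$k_\alpha=\lim_{\lambda\downarrow0}\kappa(\lambda,\alpha),\qquad\alpha\in f(I). \tag{5.1}$$

By Theorem 2, $\kappa$ agrees at each point with one of finitely many rational functions of $(\lambda,\alpha)$. For fixed $\alpha$, one of these applies along a sequence $\lambda\downarrow0$. Except at finitely many $\alpha$, a finite limit of such a function is either 0 or the ratio of the lowest-order coefficients in $\lambda$ of its numerator and denominator.

Thus $k_\alpha$ always agrees with one of finitely many rational functions of $\alpha$. Each set of agreement is semialgebraic, so $k_\alpha$ is piecewise rational.

*Sufficiency.* Cut $[0,1]$ into finitely many closed intervals $J$, in the interior of each of which $k_\alpha$ agrees with a rational function $K=K_J$. Since $k_\alpha$ is bounded, $K$ has no pole on $J$, and it is nonincreasing there.

We may assume that $-K[\sigma,\tau]$ splits on $J$. This is trivial if $K$ is constant. Otherwise, take any $t\in J$ and either side of $t$ within $J$, and use the distances $x,x'$ from $t$ as variables. The function $-K[\sigma,\tau]$ is a polynomial divided by the product of the denominators of $K(\sigma)$ and $K(\tau)$, so in these variables it belongs to $\mathcal A$. By monotonicity its lowest-order part is $c\sum_{i=0}^{d}x^ix'^{\,d-i}$ with $c>0$. Lemma 3 and compactness now give a finite subdivision with the required property.

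Write $-K[\sigma,\tau]=\sum_ip_i(\sigma)q_i(\tau)$, including the term $p_0=0$, $q_0=1$. Let $Q$ consist of $K$ and all the functions $q_i$, $\tau q_i$ and $(1-\tau)q_i$. On $Y_J:=Y(Q)$ put

$$\ell(L):=L(K),\qquad\varphi_i(L):=L(\tau q_i),\qquad\psi_i(L):=L(q_i).$$

Then $0\le\varphi_i\le\psi_i$. We claim that

$$\exists L\in Y_J:\ \ell(L)<k,\ \ \varphi_i(L)\le w\psi_i(L)\ \forall i\quad\Longleftrightarrow\quad\exists\sigma\in J:\ \sigma\le w,\ \ K(\sigma)<k. \tag{5.2}$$

Given $\sigma$, take $L$ to be evaluation at $\sigma$. Conversely, given $L$, the constraint $i=0$ shows that $w\ge L(\tau)\ge\min J$. If $w\ge\max J$, then $\sigma=\max J$ works, because $K(\sigma)=\min_JK\le L(K)$. Otherwise $w\in J$, and we apply $L$ to the identity

$$K(\tau)-K(w)=\sum_ip_i(w)\,(w-\tau)\,q_i(\tau).$$

This gives $L(K)\ge K(w)$, so $\sigma=w$ works.

Now let $Y$ be the simplex on the disjoint union of the vertex sets of the $Y_J$. Keep $\ell$ on each vertex, extend each $\varphi_i$ and $\psi_i$ by zero to the vertices belonging to other intervals, and interpolate linearly. The system $\ell<k$, $\varphi_i\le w\psi_i$ is solvable in $Y$ if and only if it is solvable in some $Y_J$. Indeed, each component of positive weight in a solution satisfies its own constraints, and one such component has $\ell<k$. By (5.2), the continuity of the $K_J$, and (2.1),

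$$\inf\{w\in[0,1]:\exists y\in Y,\ \ell(y)<k,\ \varphi_i(y)\le w\psi_i(y)\ \forall i\}=f(k)\quad\text{for all }k. \tag{5.3}$$

Choose $c$ with $f(c)=0$, and apply Lemma 2 with every $g_i(k)=1\{k\le c\}$. For $k\le c$, (4.4) is (5.3). For $k>c$, both are 0.

□

**Corollary 2** *If $f$ is as in Theorem 4 and $g\in\mathcal F$, then some member of $\mathcal F$ equals $f(k)g(k)$ wherever $f(k)<1$.*

*Proof*: Apply Lemma 2 to the data of (5.3), with every $g_i=g$.

□

We return to general games. Here we need divided differences of algebraic functions, which we bring into $\mathcal A$ by a multiplier. The reduction to a nonsingular equation in the next proof is a classical device (compare [1]).

**Lemma 4** *If $h$ is algebraic and analytic at 0, then there is $U\in\mathcal A$ with $U(0,0)=1$ and $U\cdot h[\sigma,\tau]\in\mathcal A$.*

*Proof*: Let $P(\tau,z)$ be a nonzero polynomial, of least degree in $z$, with $P(\tau,h(\tau))\equiv0$. Then $P_z(\tau,h(\tau))$ has finite order $\nu$ at 0. Write $h=\pi+\tau^{\nu+1}\zeta$, where $\pi$ is a polynomial and $\zeta$ is analytic. For some polynomial $P_2$,

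$$P(\tau,\pi+\tau^{\nu+1}z)=P(\tau,\pi)+\tau^{\nu+1}P_z(\tau,\pi)\,z+\tau^{2\nu+2}z^2P_2(\tau,z). \tag{5.4}$$

Here $P_z(\tau,\pi)$ has order exactly $\nu$. Substituting $z=\zeta(\tau)$ shows that $\tau^{2\nu+1}$ divides $P(\tau,\pi)$. Dividing (5.4) by $\tau^{2\nu+1}$ therefore gives a polynomial $G$ with $G(\tau,\zeta(\tau))\equiv0$ and $G_z(0,\zeta(0))\ne0$. Now

$$0=G(\sigma,\zeta(\sigma))-G(\tau,\zeta(\tau))=(\sigma-\tau)G_1+(\zeta(\sigma)-\zeta(\tau))G_2,$$

where $G_1,G_2$ are polynomials in $\sigma,\tau,\zeta(\sigma),\zeta(\tau)$, and $G_2$ equals $G_z(0,\zeta(0))$ at the origin. Let $U$ be $G_2$ divided by this number. Then $U$ and $U\zeta[\sigma,\tau]$ lie in $\mathcal A$. The result follows from the product rule

$$(ab)[\sigma,\tau]=a(\sigma)\,b[\sigma,\tau]+b(\tau)\,a[\sigma,\tau]. \tag{5.5}$$

□

**Lemma 5** *Let $h$ be positive and semialgebraic on $(0,\eta_0)$, with $h(0+)=0$. Then there is $g\in\mathcal F$ such that $g(-\eta)=h(\eta)$ for all small $\eta>0$.*

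*Proof*: By Theorem 1, $h(\tau^N)=F(\tau)=c\tau^m+\cdots$, where $F$ is algebraic and analytic at 0, $c>0$ and $m\ge1$. We first realize a curve with this order of vanishing, and then correct it.

Theorem 4, applied to the target function $-\alpha^N$, gives a curve equal to $\tau$ at $k=-\tau^N$ for $0\le\tau\le1$. For small $\tau>0$, Corollary 2 then gives the powers $\tau^m$ and $\tau^{m+1}$, and rescaling $k$ gives their positive multiples. Taking an average, we obtain for any $C>0$ a curve $g_0\in\mathcal F$ with

$$g_0(-\tau^N)=H(\tau):=2c\,\tau^m(1+C\tau)\quad\text{for small }\tau>0 .$$

The ratio $\rho:=F/H$ is algebraic and analytic at 0, and $\rho(0)=1/2$. Fix $C$ so large that $\rho'(0)<0$.

Let $U$ be given by Lemma 4 for $\rho$, and put $D:=-U\rho[\sigma,\tau]$ and $\tilde D:=UF[\sigma,\tau]$. Since $F=H\rho$ and $H$ is a polynomial, (5.5) shows that both lie in $\mathcal A$. They satisfy

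$$(F(\sigma)-F(\tau))\,D(\sigma,\tau)+(\rho(\sigma)-\rho(\tau))\,\tilde D(\sigma,\tau)=0. \tag{5.6}$$

We have $D(0,0)>0$, and the lowest-order part of $\tilde D$ is $c\sum_{i=0}^{m-1}\sigma^i\tau^{m-1-i}$. Apply Lemma 3 to $D-D(0,0)/2$ and to $\tilde D$. On some $J=[0,\delta]$ we obtain splittings

$$D=\sum_ip_i(\sigma)q_i(\tau),\qquad \tilde D=\sum_j\tilde p_j(\sigma)\tilde q_j(\tau),$$

in which $q_0=1$ and $p_0$ is a positive constant. Shrink $\delta$ so that $\delta<1$, so that $F$ and $\rho$ map $J$ into $[0,1]$, and so that $g_0(-\tau^N)=H(\tau)$ on $(0,\delta]$.

Let $Q$ consist of all the functions $q_i$, $Fq_i$, $(1-F)q_i$, $\tilde q_j$, $\rho\tilde q_j$ and $(1-\rho)\tilde q_j$. Let $g$ be given by Lemma 2 for $Y(Q)$, $\ell\equiv-1$, and the tests

$$\big(L(Fq_i),\ L(q_i),\ 1\{k\le0\}\big),\qquad\big(L(\rho\tilde q_j),\ L(\tilde q_j),\ g_0\big).$$

At $k=-\sigma^N$, with $0<\sigma\le\delta$, the conditions in (4.4) are

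$$L(Fq_i)\le wL(q_i),\qquad H(\sigma)L(\rho\tilde q_j)\le wL(\tilde q_j)\qquad\text{for all }i,j. \tag{5.7}$$

Evaluation at $\sigma$ satisfies (5.7) with $w=F(\sigma)$. Suppose that some $L\in Y(Q)$ satisfies (5.7) with $w<F(\sigma)=H(\sigma)\rho(\sigma)$. Then

$$L\big((F(\sigma)-F)q_i\big)\ge0,\qquad L\big((\rho(\sigma)-\rho)\tilde q_j\big)\ge0,$$

and the first inequality is strict for $i=0$. Multiply these inequalities by $p_i(\sigma)$ and $\tilde p_j(\sigma)$ and add. This shows that $L$ is positive on the left side of (5.6), viewed as a function of $\tau$. That function is zero, a contradiction. Hence $g(-\sigma^N)=F(\sigma)$.

□

**Theorem 5** *A function is the percentile curve of a game if and only if it is admissible. The game can be chosen so that no state is re-entered after it has been left.*

*Proof*: Necessity is Theorem 3. Let $f$ be admissible and $t\in\mathbb R$. We first show that some member of $\mathcal F$ agrees with $f$ on an interval $(t-\delta,t)$.

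If $f$ is constant on such an interval, use Remark 1. Otherwise $f(k)>f(t)$ for all $k<t$, and by left-continuity Lemma 5 applies to

$$h(\eta):=\frac{f(t-\eta)-f(t)}{1-f(t)} .$$

With $g$ from that lemma, the curve $f(t)\,1\{k\le t\}+(1-f(t))\,g(k-t)$ is as required.

Next apply this result to $f^*$ at $-t$, and pass to the dual by Corollary 1. We obtain a member of $\mathcal F$ that agrees with $f$ on an interval $(t,t+\delta)$.

By compactness there are $t_0<\dots<t_n$, with $f(t_0)=1$ and $f(t_n)=0$, and curves $g_i\in\mathcal F$ with $g_i=f$ on $(t_{i-1},t_i)$. Let $\theta_i\in\mathcal F$ be the step function equal to 1 on $(-\infty,t_0]$, to $f(t_{i-1})$ on $(t_0,t_i]$, and to 0 beyond $t_i$. Then $\min\{g_i,\theta_i\}$ equals $f$ on $(t_{i-1},t_i]$, where left-continuity is used at $t_i$. Elsewhere it is at most $f$. Hence

$$f=\max\big\{1\{k\le t_0\},\ \min\{g_1,\theta_1\},\ \dots,\ \min\{g_n,\theta_n\}\big\},$$

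and $f\in\mathcal F$ by Corollary 1.

Each step of the construction transforms the rewards, passes to the dual, or places a new initial state in front of games already built. So no state is re-entered.

□

**Corollary 3** *Every admissible step function, whatever its number of jumps, is the curve of a game with three states. The admissible function equal to $\sqrt{1-k^2}$ on $[0,1]$ is the curve of a game, but not of an absorbing game.*

*Proof*: In the first case the target function is piecewise constant. In the second it is $\sqrt{1-\alpha^2}$, which is rational on no interval. Apply Theorems 4 and 5.

□

**Corollary 4** *Every admissible function is the curve of a game that becomes a communicating MDP when one controller chooses both actions.*

*Proof*: Take the game of Theorem 5. Let each player, along with the action, either name a state or decline to do so. If both name the same state, the process moves there. Otherwise the transition is as before, and the rewards are always as before. Every state is now accessible from every other in one step. A player who always declines keeps the guarantee of Theorem 3, so the curve is unchanged.

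□

**Remark 2** Theorem 5 shows that no extension of the classification in [9] to all finite stochastic games can say more about the curve than Theorem 3 does. Our constructions use real data and place no bound on the number of actions. In Theorem 5 the number of states also depends on the curve, and we do not know whether a fixed number of states would suffice.
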